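# Mode-Dependent Loss and Gain beyond Strong Coupling: Channel Capacity from Coupled-Power Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear multimode links with delta-correlated random mode coupling, mode-dependent loss and gain (MDL), and inline amplifier noise. When coupled modes have many common neighbors, or when the modes form large groups of equivalent modes, we prove that the capacity at fixed launch powers concentrates around a value given by two nonlinear coupled-power equations. The error bound is explicit and independent of launch power. It requires neither strong coupling nor small MDL, although it grows with MDL. Two many-mode limits are solved explicitly: the capacity of a strongly coupled link with many identical noisy amplifiers, and the MDL distribution of a long, uniformly coupled fiber with two equally populated gain levels, which splits into two bands below a critical coupling strength.

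**OCIS codes:** (060.2330) Fiber optics communications; (060.4230) Multiplexing; (000.5490) Probability theory, stochastic processes, and statistics

---

**References and Links**

1. K.-P. Ho and J. M. Kahn, "Mode-dependent loss and gain: statistics and effect on mode-division multiplexing," Opt. Express **19**, 16612-16635 (2011).
2. K.-P. Ho, "Exact model for mode-dependent gains and losses in multimode fiber," arXiv:1204.0599.
3. P. Chiarawongse, H. Li, W. Xiong, C. W. Hsu, H. Cao, and T. Kottos, "Statistical description of transport in multimode fibers with mode-dependent loss," New J. Phys. **20**, 113028 (2018).
4. A. Andrusier, M. Shtaif, C. Antonelli, and A. Mecozzi, "Assessing the effects of mode-dependent loss in space-division multiplexed systems," arXiv:1401.6765.
5. A. Vijay, O. Krutko, R. Refaee, and J. M. Kahn, "Modal statistics in mode-division-multiplexed systems using mode scramblers (extended)," arXiv:2409.06908.
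6. C. Lasagni *et al.*, "On the SNR statistics in coupled-core multi-core fiber transmissions with mode-dependent loss," arXiv:2603.08591.
7. D. Marcuse, "Derivation of coupled power equations," Bell System Tech. J. **51**, 229-237 (1972).
8. T. Gautié, J.-P. Bouchaud, and P. Le Doussal, "Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential," arXiv:2101.08082.
9. M. Bauer, D. Bernard, and T. Jin, "Equilibrium fluctuations in maximally noisy extended quantum systems," SciPost Phys. **6**, 045 (2019).
10. J. Costa, P. Ribeiro, and A. De Luca, "Emergence of universality in transport of noisy free fermions," arXiv:2504.00188.
11. E. McCulloch, "Typicality of entanglement growth and transport fluctuations in quantum symmetric exclusion processes," arXiv:2610.36048.
12. B. K. Driver, B. C. Hall, and T. Kemp, "The Brown measure of the free multiplicative Brownian motion," Probab. Theory Relat. Fields **184**, 209-273 (2022).
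13. J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," Probab. Math. Phys. **2**, 281-339 (2021).
14. R. D. Yates, "A framework for uplink power control in cellular radio systems," IEEE J. Sel. Areas Commun. **13**, 1341-1347 (1995).
15. J.-P. Fouque, J. Garnier, G. Papanicolaou, and K. Sølna, *Wave Propagation and Time Reversal in Randomly Layered Media* (Springer, 2007).
16. J. R. Ipsen and H. Schomerus, "Isotropic Brownian motions over complex fields as a solvable model for May-Wigner stability analysis," arXiv:1602.06364.
17. W. Walter, *Differential and Integral Inequalities* (Springer, 1970).

## 1. Introduction

Mode-dependent loss and gain (MDL) reduces the capacity of a mode-division-multiplexed link, and equalization cannot recover the loss. A designer would like to compute this capacity from the gain, noise and coupling of the components.

Ho and Kahn [1] gave a numerically verified answer under three assumptions: strong coupling among all modes, small MDL, and spatially white received noise. Later work relaxed these separately. The strong-coupling distribution was extended to large MDL in [2], and free probability was applied to lossy fibers in [3]. Andrusier *et al.* [4] showed that inline amplifier noise is not white at the receiver, and found its effect at small MDL and high signal-to-noise ratio (SNR). Vijay *et al.* [5] expressed the MDL variance of partially coupled links through a power-coupling matrix, again at small MDL. Detailed SNR statistics have been studied by simulation [6].

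Here the three assumptions are removed together, for links with many modes. Consider $D$ modes and positions $0\le t\le L$. Let $h_{ij}(t)$ be the power-coupling coefficients, $\gamma_i(t)$ the power gain coefficients, and $\nu_i(t)$ the noise power injected per unit length. Let $a_i$ be the launch powers and $b_i$ the noise powers added at the output. Consider

$$\dot w_i=\gamma_iw_i+\nu_i+\sum_jh_{ij}\frac{w_i+z_j}{w_j+z_j}(w_j-w_i),\qquad w_i(0)=a_i,\tag{1a}$$

$$-\dot z_i=-\gamma_iz_i+\nu_i+\sum_jh_{ij}\frac{z_i+w_j}{z_j+w_j}(z_j-z_i),\qquad z_i(L)=b_i.\tag{1b}$$

Without the fraction, Eq. (1a) is the classical coupled-power equation [7]. Equation (1b) refers the downstream noise back to position $t$. The predicted capacity is $\bar C=u_a-u_0$, where

$$u_a=\sum_i\log\left[a_i+z_i(0)\right]+\int_0^L\left[\sum_i\gamma_i+\frac12\sum_{i,j}\frac{h_{ij}(z_i-z_j)^2}{(w_i+z_i)(w_j+z_j)}\right]dt,\tag{2}$$

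and $u_0$ is the same quantity with zero launch power. Logarithms are natural, and double sums run over ordered pairs.

We assume one of two conditions, with a parameter $d\ge4$.

**(A) Common neighbors.** There is a set $S$ of exceptional modes, possibly empty, such that at every position

$$h_{ij}\le\frac1d\sum_l\min(h_{il},h_{lj})\qquad\text{for all }i,j\notin S.$$

**(B) Mode groups.** The modes are divided into groups of size at least $d$. The quantities $\gamma_i,\nu_i,a_i,b_i$ are constant on each group. For modes in different groups, $h_{ij}$ depends only on the two groups. In this case $S$ is empty.

Neither condition restricts the overall strength of the coupling. Uniform coupling satisfies (A) with $d=D-2$ and $S$ empty.

**Theorem I:** Equation (1) has exactly one solution with $w\ge0$ and $z>0$. Let $C$ be the random capacity of the link defined in Sec. 2.1. Set $\eta=1$ under (A) and $\eta=1/d$ under (B). For every real $s$ with $|s|\ge2$,

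$$\log E\left\{e^{s(C-\bar C)}\right\}\le\mu D\left(2\eta+\frac{s^2}{d}\right),\tag{3}$$

where $\mu$, defined in Eq. (9), is a measure of MDL that does not depend on the launch powers. Consequently,

$$\left|E\{C\}-\bar C\right|\le\Delta,\qquad \Pr\left\{|C-\bar C|>\Delta+y\right\}\le2e^{-2y}\quad(y\ge0),\tag{4}$$

with $\Delta=3\mu D/\sqrt d$ under (A) and $\Delta=3\mu D/d$ under (B).

For bounded $\mu$, the average and outage capacities per mode therefore approach $\bar C/D$ as $d$ grows. For a fixed number of groups of comparable size, even the error in the *total* capacity stays bounded. To our knowledge, no capacity formula was previously available for partially coupled links outside the small-MDL regime.

Two consequences are explicit. The first treats the model of [1] with the noise injected where it is generated.

**Theorem II:** Consider $K$ independent sections. Each has power gains $e^{g_i}$ between two independent Haar unitary matrices, followed by white noise of power $1/K$ per mode. Assume that the $e^{g_i}$ average to one over the modes, that the $g_i$ have variance $\xi^2/K$ with $\xi>0$ fixed, and that $\max_i|g_i|=O(K^{-1/2})$. Launch power $\rho>0$ in every mode. If $D,K\to\infty$ with $\log K=o(\sqrt D)$, then $C/D$ converges in probability to

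$$c(\rho)=\log\frac{\lambda_0}{\lambda}+\lambda_0-\lambda-y.\tag{5}$$

Here $\lambda=y/\rho+\xi^2(1-y^2)/2$ and $\lambda_0=2\varphi/\sin2\varphi$, where $y\in(0,1)$ and $\varphi\in(0,\pi/2)$ are the unique roots of

$$\int_y^1\frac{d\theta}{y/\rho+\xi^2(\theta^2-y^2)/2}=1,\qquad\varphi\tan\varphi=\frac{\xi^2}{2}.\tag{6}$$

The second describes the transition from weak to strong coupling.

**Theorem III:** Let $h_{ij}=\kappa/D$ for $i\ne j$. Let half of the modes have gain coefficient $\gamma$ and half $-\gamma$, with constants $\kappa,\gamma>0$, and put $k=\kappa/\gamma$. Divide the overall log power gains of the fiber by $\gamma L$. As $D\to\infty$ and then $L\to\infty$, their empirical distribution converges almost surely to the distribution with density

$$\frac12\left[\frac{k(1+3\ell^2)}{(1-\ell^2)^3}-\frac1k\right]\quad\text{on the set}\quad k|\ell|<1-\ell^2<k.\tag{7}$$

This distribution consists of two separated bands exactly when $\kappa<\gamma$.

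Several ingredients have precedents outside optics. In strong coupling, the noise covariance obeys a matrix Kesten recursion, whose large-dimension evolution was studied in [8]. The lossless part of our model is the quantum symmetric exclusion process [9]. Its coupling Hamiltonian is that of classical exclusion, and self-averaging of related determinants has been derived by physical arguments [10, 11]. Hamilton–Jacobi equations for log-determinants appear in [12]. The idea of bounding fluctuations by a second-derivative test at a contact point is taken from [13], and the uniqueness argument is of the type used in [14]. The main new step is a comparison function, built from linear coupled-power equations, that absorbs the fluctuations at any coupling strength.

Sec. 2 defines the model, Sec. 3 proves Theorem I, and Sec. 4 derives its consequences, including Theorems II and III. Secs. 5 and 6 give limitations and conclusions. The Appendix treats Eq. (1).

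## 2. Matrix Model for Multimode Fiber with Partial Mode Coupling

### 2.1 Random Matrix Model

The coefficients are left-continuous and piecewise constant, with finitely many pieces. We assume $h_{ij}=h_{ji}\ge0$, $h_{ii}=0$, $a_i\ge0$ and $b_i>0$. At each position, the $\nu_i$ are all zero or all positive. Lumped gains and noise sources are represented by intervals with $h=0$.

We use a white-noise model of random coupling (see [15, Ch. 20]). The transfer matrix solves the Stratonovich equation

$$d\mathbf M=\left[\sqrt{-1}\,d\mathbf W+\tfrac12\mathrm{diag}(\gamma)\,dt\right]\circ\mathbf M,\qquad\mathbf M(0)=\mathbf I.$$

The matrix $\mathbf W$ is Hermitian with zero diagonal. Its upper entries are independent circular complex Brownian motions with $E\{|dW_{ij}|^2\}=h_{ij}\,dt$. The overall log power gains are the logarithms of the eigenvalues of $\mathbf M(L)\mathbf M(L)^*$.

The covariance of signal plus inline noise is

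$$\mathbf X_a(t)=\mathbf M(t)\left[\mathrm{diag}(a)+\int_0^t\mathbf M^{-1}\mathrm{diag}(\nu)(\mathbf M^{-1})^*\,dt'\right]\mathbf M(t)^*.$$

The received noise covariance is $\mathbf N=\mathrm{diag}(b)+\mathbf X_0(L)$. The receiver knows $\mathbf M(L)$ and $\mathbf N$, and the transmitter sends independent Gaussian signals of powers $a_i$. As in the case without channel state information (CSI) in [1], capacity means the mutual information

$$C=\log\det\left[\mathrm{diag}(b)+\mathbf X_a(L)\right]-\log\det\mathbf N.\tag{8}$$

### 2.2 Measure of Mode-Dependent Loss and Gain

Let $J(t)$ be the Markov chain on the modes with jump rates $h_{ij}(t)$, started from the uniform distribution. It remains uniformly distributed. The gain along its path is $g(t)=\int_0^t\gamma_{J(t')}(t')\,dt'$. Let $V(t)=d$ if the chain has visited $S$ by position $t$, and $V(t)=1$ otherwise.

Referred to the input along this path, the noise sources are

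$$Y(t)=e^{-g(t)}\nu_{J(t)}(t),\qquad Y_{\rm out}=e^{-g(L)}b_{J(L)}.$$

Let $\chi\ge1$ be the supremum of $\sqrt{E\{VY^4\}E\{VY^{-4}\}}$ over the output source and all positions with $\nu\ne0$, with $V$ evaluated at the source. Define

$$K_{\rm eff}=1+\frac{\int_0^LE\{V(t)Y(t)^4\}^{1/4}dt}{E\{V(L)Y_{\rm out}^4\}^{1/4}},\qquad\mu=(\chi-1)\left[1+\log\left(\sqrt\chi\,K_{\rm eff}\right)\right].\tag{9}$$

When $S$ is empty, $\mu$ has a bound that depends only on the gains and noise levels, whatever the coupling. It then vanishes if gain and noise are mode-independent.

All these expectations follow from

$$p_i(t)=D\,E\{Ve^{4g};J(t)=i\},\qquad q_i(t)=D\,E\{Ve^{-4g};J(t)=i\}.$$

Put $V_i=d$ for $i\in S$ and $V_i=1$ otherwise. Then

$$\dot p_i\ge4\gamma_ip_i+\sum_jh_{ij}(p_j-p_i),\qquad\dot q_i\ge-4\gamma_iq_i+\sum_jh_{ij}(q_j-q_i),\qquad\sqrt{p_iq_i}\ge V_i.\tag{10}$$

Indeed, $p=dp'-(d-1)p''$, where $p'$ counts all paths with weight $e^{4g}$ and $p''$ counts only those that have avoided $S$. By the Feynman–Kac formula, $p'$ satisfies the first relation with equality, and so does $p''$ outside $S$. On $S$, $p''$ vanishes and satisfies the reverse inequality. The same holds for $q$. The last relation is the Cauchy–Schwarz inequality.

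### 2.3 Properties of the Coupled-Power Equations

Write $z_i=e^{x_i}$, and define

$$Q_{ij}=h_{ij}\left[\cosh(x_i-x_j)-1\right]=h_{ij}\frac{(z_i-z_j)^2}{2z_iz_j},$$

$$H(x,n)=\sum_i\left[\gamma_i(1-n_i)+\frac{\nu_in_i}{z_i}\right]+\sum_{i,j}h_{ij}\left(\frac{z_j}{z_i}-1\right)n_i-\sum_{i,j}Q_{ij}n_in_j.\tag{11}$$

Fix $a$. Let $u(t,x)$ be the value of Eq. (2) for the link cut at $t$, with terminal condition $z_i(t)=e^{x_i}$. Throughout, $\partial_t$ is the left derivative and $\nabla$ acts on $x$. For a set $G$ of modes, $\partial_G=\sum_{i\in G}\partial/\partial x_i$.

**Lemma:** Equation (1) has a unique solution with $w\ge0$ and $z>0$, which is obtained by integrating (1a) and (1b) alternately. The function $u$ is continuous, is differentiable in $x$, and satisfies

$$\frac{\partial u}{\partial x_i}=\frac{z_i(t)}{w_i(t)+z_i(t)},\qquad\partial_tu=H(x,\nabla u),\qquad u(0,x)=\sum_i\log(a_i+e^{x_i}).\tag{12}$$

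If the $x_i$ with $i\in G$ are all increased by $\tau>0$, then $\partial_Gu$ increases by an amount between $0$ and $|G|\tau/4$. Also, $\partial u/\partial a_i=1/[a_i+z_i(0)]$ for $a_i>0$.

The proof is in the Appendix.

## 3. Concentration of the Channel Capacity

Let $\mathbf Z=\mathrm{diag}(e^{x_i})$, and define

$$F(t,x)=\log\det\left[\mathbf Z+\mathbf X_a(t)\right],\qquad F_s(t,x)=\frac1s\log E\left\{e^{sF(t,x)}\right\}.$$

Fix $|s|\ge4$, let $\sigma$ be the sign of $s$, and put $\varepsilon=2\eta/|s|+|s|/(4d)$. We will prove that

$$\sigma\left[F_s-u\right](L,\log b)\le\varepsilon\mu D.\tag{13}$$

This implies Theorem I. By Eq. (8), $C-\bar C$ is the difference between the values of $F-u$ for launch powers $a$ and $0$. The Cauchy–Schwarz inequality, with Eq. (13) at $2s$ and $-2s$, gives Eq. (3). The Jensen and Markov inequalities then give Eq. (4), using $s=\pm\sqrt d$ under (A) and $s=\pm2$ under (B).

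To treat both conditions together, a *block* is a single mode under (A) and a group under (B). Each block has at least $1/\eta$ modes. We restrict $x$ to be constant on blocks. Then $p$, $q$ and $\nabla u$ are also constant on blocks.

### 3.1 Evolution of the Log-Determinant

Define $\mathbf G=(\mathbf Z+\mathbf X_a)^{-1}$ and $\mathbf P=\mathbf Z^{1/2}\mathbf G\mathbf Z^{1/2}$. Let $n_i$ be the average of $P_{ll}$ over the block containing $i$. Since $0\le\mathbf P\le\mathbf I$, for a block $G\ni i$ with principal submatrix $\mathbf P_G$ we have

$$\sum_{j\ne i}|P_{ij}|^2\le\frac14,\qquad\partial_GF=|G|n_i,\qquad0\le\partial_G^2F=\mathrm{Tr}(\mathbf P_G-\mathbf P_G^2)\le\frac{|G|}4.\tag{14}$$

Gain and noise contribute $\sum_i[\gamma_i(1-P_{ii})+\nu_iG_{ii}]$ to the drift of $F$. Coupling conjugates $\mathbf X_a$ by an infinitesimal unitary matrix. Inside the determinant, this is the same as conjugating $\mathbf Z$ by its inverse. The resulting increment of $\mathbf Z$ has first-order entries $\sqrt{-1}(z_i-z_j)dW_{ij}$ and diagonal Itô drift $\sum_jh_{ij}(z_j-z_i)$. Expanding $\log\det$ to second order gives the coupling drift

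$$\sum_{i,j}h_{ij}(z_j-z_i)G_{ii}-\frac12\sum_{i,j}h_{ij}(z_i-z_j)^2G_{ii}G_{jj}$$

and the quadratic variation rate $\sum_{i,j}h_{ij}(z_i-z_j)^2|G_{ij}|^2=2\sum_{i,j}Q_{ij}|P_{ij}|^2$.

The total drift is thus $H(x,n)$. Replacing the $P_{ii}$ by block averages changes nothing, because the coefficients of $H$ are constant on blocks.

Let $\langle\cdot\rangle$, Var and Cov refer to the probability measure weighted by $e^{sF}$. Since $\mathbf X_a$ is bounded by a deterministic constant, we may take expectations in Itô's formula for $e^{sF}$:

$$\partial_tF_s=H(x,\langle n\rangle)-\sum_{i,j}Q_{ij}\mathrm{Cov}(n_i,n_j)+s\sum_{i,j}Q_{ij}\langle|P_{ij}|^2\rangle.\tag{15}$$

This is Eq. (12) with two error terms, and $F_s=u$ at $t=0$. We measure both errors against

$$R_i=\sum_jh_{ij}\left[\cosh2(x_i-x_j)-1\right]\ge4\sum_jQ_{ij}.$$

The second error satisfies

$$\sum_{i,j}Q_{ij}|P_{ij}|^2\le\frac1{4d}\sum_iV_iR_i.\tag{16}$$

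Under (A), convexity gives $2\cosh(x_i-x_j)\le\cosh2(x_i-x_l)+\cosh2(x_l-x_j)$ for every $l$. Hence $Q_{ij}\le(R_i+R_j)/(2d)$ for $i,j\notin S$. By Eq. (14), these pairs contribute at most $\sum_{i\notin S}R_i/(4d)$. Pairs meeting $S$ contribute at most $\sum_{i\in S}R_i/8$. Together these give Eq. (16).

Under (B), $Q_{ij}$ vanishes within a group and is constant on $G\times G'$ for distinct groups. The sum of $|P_{ij}|^2$ over $G\times G'$ is at most $|G|/4\le|G||G'|/(4d)$, which again gives Eq. (16).

### 3.2 Comparison Function

Define

$$A=\frac1D\sum_ip_iz_i^{-4},\qquad B=\frac1D\sum_iq_iz_i^4.$$

By Eq. (10), $AB\ge1$. Where $\nu\ne0$, let $A_\nu,B_\nu$ be the same sums at $z=\nu(t)$, so that $A_\nu B_\nu\le\chi^2$. Elsewhere put $B_\nu=0$. Let $I(t)=\int_0^tB_\nu^{1/4}dt'$. For $\delta>0$, our comparison function is $\psi=\varepsilon D\phi$, with

$$\phi=\sqrt{AB}-1+(\chi-1)\log\left[A^{1/4}(B^{1/4}+I)\right]+\delta\left[A^{1/4}+B^{1/4}+I+t\right].\tag{17}$$

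The function $\phi$ is positive. It is increasing and concave in $(A,B)$, and its partial derivatives satisfy $\phi_A\phi_B\ge1/4$. Put

$$\alpha_i=\varepsilon\phi_Ap_iz_i^{-4},\qquad\beta_i=\varepsilon\phi_Bq_iz_i^4,\qquad\omega_i=\sqrt{\alpha_i\beta_i}.$$

For a block $G\ni i$, Eq. (10) and concavity give

$$2\omega_i\ge\varepsilon V_i,\qquad\frac{\partial\psi}{\partial x_i}=4(\beta_i-\alpha_i),\qquad\partial_G^2\psi\le16|G|(\alpha_i+\beta_i).\tag{18}$$

Take any $\tilde n\in[0,1]^D$, and let $v=\nabla_nH(x,\tilde n)$ and $\mathcal T=\partial_t-v\cdot\nabla$. The essential property of $\psi$ is

$$\mathcal T\psi\ge4\sum_i\omega_iR_i+\varepsilon D\delta.\tag{19}$$

To prove it, write $r_{ij}=z_j/z_i$. From Eq. (11),

$$\sum_jh_{ij}(1-r_{ij}^{-1})\le v_i+\gamma_i-\frac{\nu_i}{z_i}\le\sum_jh_{ij}(r_{ij}-1).$$

Insert these bounds and Eq. (10) into $\mathcal TA$ and $\mathcal TB$. The gain terms cancel. Using the symmetry of $h$ and the inequality $r^4-4r+3\ge(r^2-1)^2$, we obtain

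$$D\,\mathcal TA\ge\sum_{i,j}h_{ij}p_iz_i^{-4}(r_{ij}^{-2}-1)^2+4\sum_ip_i\nu_iz_i^{-5},$$

$$D\,\mathcal TB\ge\sum_{i,j}h_{ij}q_iz_i^{4}(r_{ij}^{2}-1)^2-4\sum_iq_i\nu_iz_i^{3}.$$

The coupling terms contribute to $\mathcal T\psi$ the amount

$$\sum_{i,j}h_{ij}\left[\alpha_i(r_{ij}^{-2}-1)^2+\beta_i(r_{ij}^2-1)^2\right]\ge2\sum_{i,j}h_{ij}\omega_i(r_{ij}-r_{ij}^{-1})^2=4\sum_i\omega_iR_i.$$

It remains to show that the noise terms, including $\dot I$, contribute a nonnegative amount where $\nu\neq0$. Put $\zeta=(A/A_\nu)^{1/4}$ and $U=\sqrt{AB}\ge1$. By Hölder's inequality, the noise term in $\mathcal TA$ is at least $4\zeta A$. The noise term in $\mathcal TB$ is at least

$$-4B^{3/4}B_\nu^{1/4}\ge-4\zeta B\sqrt{\chi/U}.$$

The noise contribution to $\mathcal TU$ is therefore at least

$$2\zeta\left(U-\sqrt{\chi U}\right)\ge\zeta(U-\chi)\ge-\zeta(\chi-1).$$

The contribution to $\mathcal T\log A^{1/4}$ is at least $\zeta$, which cancels this deficit in Eq. (17). The contributions to $\mathcal T(B^{1/4}+I)$ and $\mathcal TA^{1/4}$ are nonnegative. The term $\delta t$ completes the proof of Eq. (19).

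### 3.3 Maximum Principle

We show that $\Theta=\sigma(F_s-u)-\psi$ is everywhere negative. The function $F_s-u$ grows at most linearly in $x$, because both gradients lie in $[0,1]^D$. The last term of Eq. (17) grows exponentially. Hence $\Theta$ attains its maximum over $t\in[0,L]$ and block-constant $x$.

Suppose this maximum is nonnegative. Since $\Theta<0$ at $t=0$, it occurs at some $t>0$, where $\partial_t\Theta\ge0$. The first-derivative test in $x$ gives

$$\sigma\left(\langle n\rangle-\nabla u\right)=\nabla\psi.\tag{20}$$

In particular $4|\beta_i-\alpha_i|\le1$. Since $\alpha_i+\beta_i\le|\beta_i-\alpha_i|+2\omega_i$, Eq. (18) yields $\partial_G^2\psi\le|G|(4+32\omega_i)$.

Next we apply the second-derivative test, using

$$\partial_G^2F_s=\langle\partial_G^2F\rangle+s|G|^2\mathrm{Var}(n_i).$$

For $s>0$, the upper bound on the curvature of $u$ in the Lemma gives $\partial_G^2F_s\le\partial_G^2\psi+|G|/4$. For $s<0$, the lower bound gives $-\partial_G^2F_s\le\partial_G^2\psi$. In both cases, Eq. (14) implies that at the maximum point

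$$|s|\,\mathrm{Var}(n_i)\le\eta\left(\tfrac{17}4+32\omega_i\right).$$

Because $Q$ is symmetric, $\eta\le1$ and $|s|\ge4$,

$$\sum_{i,j}Q_{ij}|\mathrm{Cov}(n_i,n_j)|\le\frac14\sum_iR_i\mathrm{Var}(n_i)\le\sum_iR_i\left(\frac{2\eta}{|s|}+2\omega_i\right).$$

With Eqs. (16) and (18), the two error terms in Eq. (15) thus total at most

$$\sum_iR_i(\varepsilon V_i+2\omega_i)\le4\sum_i\omega_iR_i$$

in absolute value.

Choose $\tilde n=(\langle n\rangle+\nabla u)/2$. Since $H$ is quadratic in $n$, Eq. (20) gives $\sigma[H(x,\langle n\rangle)-H(x,\nabla u)]=v\cdot\nabla\psi$. Equations (12), (15) and (19) now give

$$\partial_t\Theta\le4\sum_i\omega_iR_i-\mathcal T\psi\le-\varepsilon D\delta<0,$$

a contradiction. Hence $\sigma(F_s-u)<\psi$ everywhere.

At $t=L$ and $z=b$, we have $\sqrt{AB}\le\chi$ and $A^{1/4}(B^{1/4}+I)\le\sqrt\chi\,K_{\rm eff}$. Letting $\delta\to0$ proves Eq. (13), and with it Theorem I. ∎

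## 4. Channel Capacity and Gain Statistics with Many Modes

### 4.1 Fibers with Mode Groups

Take a link satisfying (B). Multiply all group sizes by an integer, and divide the inter-group coefficients by the same integer. Neither $\bar C/D$ nor $\mu$ changes. By Eq. (4) and the Borel–Cantelli lemma, $C/D\to\bar C/D$ almost surely as the integer grows.

For equal launch powers $\rho$, we have $C=\log\det(\mathbf I+\rho\mathbf M^*\mathbf N^{-1}\mathbf M)$. The eigenvalues of $\mathbf M^*\mathbf N^{-1}\mathbf M$ lie in a fixed compact subinterval of $(0,\infty)$. The limits of $C/D$ at rational $\rho$ determine all moments of any limit of their empirical distribution. This distribution therefore converges almost surely, and Eq. (1) determines its limit. Water-filling over the limit gives the capacity per mode with CSI. For $\nu=0$ and $b_i=1$, the limit is the distribution of the overall power gains.

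Graded-index fibers have groups of sizes $2,4,6,\dots$, so some groups are always small. Suppose that $h_{ij}$ depends only on the groups, and that each group's internal coefficient is at least as large as its inter-group coefficients. Then (A) holds with $S$ the union of the groups of size below $d+2$. The chain $J$ visits $S$ with probability at most

$$\frac1D\left(|S|+\int_0^L\sum_{i\in S,\,j\notin S}h_{ij}\,dt\right).$$

Assume that this tends to zero as $D\to\infty$, for each fixed $d$. Assume also that $L$ is fixed, that the $\gamma_i$ are bounded, and that the $b_i$ and nonzero $\nu_i$ are bounded above and away from zero. Then $\limsup\mu$ is bounded independently of $d$. Letting $d\to\infty$ in Eq. (4) gives $(C-\bar C)/D\to0$ in probability.

### 4.2 Strong Coupling with Inline Amplifier Noise

We prove Theorem II, and in parallel treat the white-noise model of [1]. Let $\nu=1$ denote inline noise, and let $\nu=0$ denote the case in which unit noise is instead added at the output.

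Represent each Haar matrix by a unit interval with $h_{ij}=\kappa/D$. As $\kappa\to\infty$, its transfer matrix tends in distribution to Haar measure on $SU(D)$, and an overall phase does not affect $C$. The last noise source serves as $b$. Condition (A) holds with $d=D-2$.

In this limit, $J$ is independent and uniform in successive gain stages. The mode averages of $e^{\pm4g_i}$ are $1+O(1/K)$, so $\chi=O(1)$, $K_{\rm eff}=O(K)$ and $\mu=O(\log K)$. By Eq. (4), it suffices to find the limit of $\bar C/D$ as $K\to\infty$, uniformly in $D$ and $\kappa\ge2\log K$.

Let $\bar w,\bar z$ denote mode averages. In a coupling stage, with $\tau$ equal to $\kappa$ times the distance traveled, Eq. (1a) reads

$$\frac{dw_i}{d\tau}=\bar w-w_i-\frac1D\sum_j\frac{(w_j-w_i)^2}{w_j+z_j}.\tag{21}$$

Suppose that $w_i=\bar w[1+g_i+O(1/K)]$ at entry. The last term is at most a constant times the squared spread $\max w-\min w$, divided by $\bar w$. For large $K$, the spread therefore decays at least as fast as $e^{-3\tau/4}$. Substituting this back gives

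$$w_i-\bar w=\bar w\,e^{-\tau}\left[g_i+O(1/K)\right].$$

The relative spread at the exit is $O(K^{-2})$, and it does not grow before the next gain stage. That stage restores the assumed entry condition, so the condition holds by induction. The same argument applies to $z$ in the backward direction, with $-g_i$ in place of $g_i$.

Averaging Eq. (21) and integrating over $\tau$, the coupling stage that follows a gain stage lowers $\bar w$ by $(\xi^2/K)\bar w^2/(\bar w+\bar z)$. Going backward, the gain stage raises $\bar z$ by $(\xi^2/K)\bar z$, and the next coupling stage lowers it by $(\xi^2/K)\bar z^2/(\bar w+\bar z)$. Each section contributes

$$\frac{\xi^2}{2K}\left[\left(\frac{\bar z}{\bar w+\bar z}\right)^2-1\right]$$

per mode to the integral in Eq. (2). Since $\bar w$ and $\bar z$ stay bounded, all these expressions have errors $O(K^{-3/2})$.

Rescale the section index to $[0,1]$. The interpolated averages are uniformly Lipschitz, and every subsequential limit solves

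$$\dot w=\nu-\frac{\xi^2w^2}{w+z},\qquad-\dot z=\nu+\frac{\xi^2wz}{w+z},\qquad w(0)=\rho,\quad z(1)=1-\nu.$$

Put $\Sigma=w+z$ and $\theta=w/\Sigma$. Then $\Sigma(0)\ge1$, $\dot\Sigma=-\xi^2\theta\Sigma$ and $\dot\theta=\nu/\Sigma$. Along the subsequence,

$$\frac{u_a}D\to\log\Sigma(0)+\frac{\xi^2}2\int_0^1(\theta^2-2\theta)\,dt=\log\Sigma(1)+\frac{\xi^2}2\int_0^1\theta^2dt.\tag{22}$$

For $\nu=1$, we have $\ddot\theta=\xi^2\theta\dot\theta$ and $\theta(1)=1$. With $\lambda=1/\Sigma(1)$ and $y=\theta(0)$,

$$\dot\theta=\lambda-\tfrac12\xi^2(1-\theta^2),\qquad y=\rho\,\dot\theta(0).\tag{23}$$

For $\rho>0$, this gives the stated value of $\lambda$ and the first equation in (6). Substituting $\theta=y+\theta'$ shows that the integral there decreases strictly from infinity to zero as $y$ increases, so the root is unique.

For $\rho=0$, we have $y=0$ and $\int_0^1d\theta/[\dot\theta(0)+\xi^2\theta^2/2]=1$. The unique solution is $\dot\theta(0)=\varphi\cot\varphi$, which gives $\lambda=\lambda_0$.

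All subsequences thus have the same limit. Integrating Eq. (23) shows that Eq. (22) equals $1+\xi^2/2-y-\lambda-\log\lambda$. Subtracting its value at $\rho=0$ proves Eq. (5). ∎

For $\nu=0$, $\theta$ is constant, and the capacity per mode is

$$c_{\rm white}=-\log(1-\theta)+\tfrac12\xi^2\theta^2,\qquad\log\rho=\xi^2\theta+\log\frac\theta{1-\theta}.\tag{24}$$

This provides a check. The quantity $\theta=\rho\,dc_{\rm white}/d\rho$ is the distribution function, at $\log\rho$, of a standard logistic variable minus an independent overall log gain. Taking $\theta$ uniform in Eq. (24) and subtracting the logistic variance recovers $\sigma_{\rm mdl}^2=\xi^2+\xi^4/12$, the many-mode formula of [1, 2].

The two noise models have different capacities, however many amplifiers there are. As $\rho\to\infty$, $\theta\to1$ uniformly. The penalty per mode then tends to $\xi^2/2$ for white noise, and to

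$$\frac{\xi^2}2+1-\varphi\cot\varphi-\log\frac{2\varphi}{\sin2\varphi}\tag{25}$$

for inline noise. For small $\xi$, Eq. (25) reduces to $\xi^2/3$, as found in [4]. At $\xi=5$ dB, it is 0.66 bit per mode, against 0.96 bit for white noise.

At low SNR the order is reversed. The last formula of the Lemma gives $c'(\rho)=1/\Sigma(0)$. Hence $c'(0)=\varphi\cot\varphi<1$, whereas $c'_{\rm white}(0)=1$.

### 4.3 Transition from Weak to Strong Coupling

We prove Theorem III. Take $\nu=0$. The two gain levels form groups satisfying (B), each coupled to the other at total rate $\kappa/2$. By Sec. 4.1, the overall log gains have a limiting distribution $\Pi_L$ as $D\to\infty$.

Substitute

$$w_\pm=e^{\ell\gamma t}\tan(\vartheta_\pm/2),\qquad z_\pm=e^{\ell\gamma t}\cot(\vartheta_\pm/2),\qquad0<\vartheta_\pm<\pi.$$

Both parts of Eq. (1) reduce to

$$(1-\ell)\sin\vartheta_+=\frac k2\sin(\vartheta_+-\vartheta_-)=(1+\ell)\sin\vartheta_-.$$

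This is the law of sines for a triangle with angles $\pi-\vartheta_+$, $\vartheta_+-\vartheta_-$, $\vartheta_-$ and opposite sides $1/(1-\ell)$, $2/k$, $1/(1+\ell)$. The triangle exists exactly on the set in Eq. (7). Fix $\ell$ in that set, and take $a=w(0)$ and $b=z(L)$. Equation (12) and the law of cosines give

$$\frac1D\sum_i\frac{\partial u}{\partial x_i}=\frac12+\frac{\cos\vartheta_++\cos\vartheta_-}4=\frac12+\frac\ell2\left[\frac k{(1-\ell^2)^2}-\frac1k\right]\equiv\Phi(\ell).$$

Under a common shift of all $x_i$, $F/D$ is convex. By Eq. (13), it converges almost surely to the differentiable function $u/D$, which does not depend on $D$. The derivatives therefore converge, and $\mathrm{Tr}\,\mathbf P/D\to\Phi(\ell)$.

The ordered eigenvalues of $\mathbf Z^{-1/2}\mathbf X_a\mathbf Z^{-1/2}$ are within a factor $c_0$ of those of $e^{-\ell\gamma L}\mathbf M\mathbf M^*$, where $c_0$ depends only on $\vartheta_\pm$. Hence

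$$\int\frac{d\Pi_L(g)}{1+c_0e^{g-\ell\gamma L}}\le\Phi(\ell)\le\int\frac{d\Pi_L(g)}{1+c_0^{-1}e^{g-\ell\gamma L}}.$$

For $\ell'<\ell<\ell''$, it follows that

$$\limsup_{L\to\infty}\Pi_L\{g\le\ell'\gamma L\}\le\Phi(\ell)\le\liminf_{L\to\infty}\Pi_L\{g\le\ell''\gamma L\}.$$

The derivative of $\Phi$ is the function in Eq. (7), which is positive on the stated set. At the outer edges, $\Phi$ equals $0$ and $1$. At the inner edges, if present, it equals $1/2$. This identifies the limiting distribution. Its support omits an interval around zero exactly when $k<1$. ∎

For $k\to0$, the two bands shrink to the uncoupled gains. For large $k$, the distribution is nearly uniform, as is known for isotropic matrix diffusion [16].

## 5. Discussion

Theorem I also applies to wideband signals. Deterministic modal phases and group delays can be removed by a diagonal unitary transformation that preserves the distribution of $\mathbf W$. The capacity thus has the same distribution at every frequency. By Jensen's inequality, Eqs. (3) and (4) hold for its average over any band on which the coefficients and powers are flat.

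Some condition on the coupling is necessary. Consider $D/2$ separate, strongly coupled two-mode fibers. The solution of Eq. (1) in Sec. 4.2 does not depend on the number of modes, so it still gives Eq. (24). The true MDL variance, however, is $\xi^2+\xi^4/9$ [1, Eq. (15)]. Capacity as a function of $\rho$ determines the gain distribution, so at some SNR the error is proportional to $D$. Conditions (A) and (B) are not claimed to be the weakest possible. They give no useful bound for lattices of cores with only nearest-neighbor coupling.

The constants are conservative. In the setting of Theorem II, $\chi\to e^{8\xi^2}$, so Eq. (4) does not certify accuracy for present few-mode fibers at several decibels of MDL. We have not tested that accuracy numerically. The model also excludes amplifier saturation, fiber nonlinearity and deterministic mode scramblers.

## 6. Conclusions

For links with many well-connected modes or large mode groups, and a bounded MDL measure $\mu$, the average and outage capacities per mode are determined by a forward and a backward coupled-power equation. The result holds at any coupling strength and launch power, and includes the spatial correlation of inline amplifier noise. In many-mode limits, it yields an explicit capacity for strongly coupled amplified links, and an explicit MDL distribution for long, uniformly coupled two-level fibers from weak to strong coupling.

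## Appendix: Solution of the Coupled-Power Equations

We prove the Lemma on an interval $[0,T]$. The coupling term in Eq. (1a) can be written as

$$f=\frac{(w_i+z_j)(w_j-w_i)}{w_j+z_j}=w_j-w_i-\frac{(w_j-w_i)^2}{w_j+z_j}.$$

It has the sign of $w_j-w_i$ and is homogeneous of degree one. It is nondecreasing in $z_j$, and also in $w_j$, since $\partial f/\partial w_j=(w_i+z_j)^2/(w_j+z_j)^2$. The same holds for Eq. (1b) with $w$ and $z$ exchanged.

We use the Kamke comparison theorem [17]: for a locally Lipschitz system in which each component of the right side is nondecreasing in the other components, a subsolution that starts below a supersolution stays below it.

*Existence.* Applying the sign property to the largest and smallest components gives bounds $0\le w_i\le c_2$ and $0<c_1\le z_i\le c_2$. The bounds for each equation do not depend on the function supplied by the other. One sweep, consisting of Eq. (1a) followed by Eq. (1b), is an order-preserving map of $z$. Starting from $z\equiv c_2$, the sweeps give a decreasing, uniformly Lipschitz sequence. It converges uniformly to a solution. Under (B), every iterate is constant on groups.

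*Comparison.* Let $(w,z)$ and $(w',z')$ be solutions whose data satisfy $a\le\Lambda a'$ and $b\le\Lambda b'$, with $\Lambda\ge1$. We claim that

$$w\le\Lambda w',\qquad z\le\Lambda z'.\tag{26}$$

Let $\Lambda_*=\max_{i,t}z_i(t)/z_i'(t)$, and suppose that $\Lambda_*>\Lambda$. By homogeneity and $\nu\ge0$, $\Lambda_*(w',z')$ is a supersolution. The comparison theorem gives $w\le\Lambda_*w'$. By monotonicity, $e_i=\Lambda_*z_i'-z_i\ge0$ then satisfies $-\dot e_i\ge-c_3e_i$ for some constant $c_3$. Since $e_i(T)>0$, every $e_i$ is positive throughout, contradicting the definition of $\Lambda_*$. Thus $z\le\Lambda z'$, and comparison gives $w\le\Lambda w'$.

Taking $\Lambda=1$ proves uniqueness and monotonicity in the data. Equation (26) also shows that the solution is locally Lipschitz in the logarithms of the positive data.

*Derivatives.* Along the solution, put $x_i=\log z_i$ and $m_i=z_i/(w_i+z_i)$. Dividing Eq. (1b) by $z_i$ gives $\dot x=-\nabla_nH(x,m)$. Combining Eqs. (1a) and (1b) gives

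$$\dot m_i=-\frac{\nu_i}{w_i+z_i}+\sum_jh_{ij}\frac{w_iz_i-w_jz_j}{(w_i+z_i)(w_j+z_j)}=\frac{\partial H}{\partial x_i}(x,m).$$

Since $H-m\cdot\nabla_nH=\sum_i\gamma_i+\sum_{i,j}Q_{ij}m_im_j$, Eq. (2) is the action

$$u=\sum_i\log\left[a_i+e^{x_i(0)}\right]+\int_0^T(H+m\cdot\dot x)\,dt.$$

Change $x(T)$ by a small vector $\epsilon$. By Eqs. (26) and (1b), the functions $x$, $\dot x$ and $m$ change by $O(|\epsilon|)$. After integration by parts, the equations for $\dot x$ and $\dot m$ cancel the first-order interior terms. The terms at $t=0$ cancel because $m_i(0)=z_i(0)/[a_i+z_i(0)]$. Hence $u$ changes by $m(T)\cdot\epsilon+O(|\epsilon|^2)$, locally uniformly, and $\nabla u=m(T)$. Varying $a_i>0$ in the same way gives the formula for $\partial u/\partial a_i$.

For $T'<T$, the solution restricted to $[0,T']$ is the solution with terminal value $x(T')$. Therefore

$$u(T,x)-u(T',x)=\int_{T'}^T(H+m\cdot\dot x)\,dt-m(T')\cdot\left[x-x(T')\right]+O\left((T-T')^2\right).$$

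This proves that $u$ is locally Lipschitz in $T$, with left derivative $H(x,\nabla u)$.

*Curvature.* Increase $x_i(T)$ by $\tau$ for all $i\in G$. By Eq. (26), each $w_i(T)$ is multiplied by a factor in $[1,e^\tau]$. For $i\in G$, the quantity $\log[z_i(T)/w_i(T)]$ thus increases by an amount in $[0,\tau]$, and $m_i(T)$ increases by an amount in $[0,\tau/4]$. If $w_i(T)=0$, then $m_i(T)$ stays equal to one. Summing over $i\in G$ completes the proof. ∎
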